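# Adaptive robust facility location on undirected networks: constant-factor approximation under separable or nonnegatively correlated ellipsoidal cost uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-stage robust facility location problem. Hard capacities are installed first, at nondecreasing costs with positive opening charges. Demands are routed through an undirected network once the unit costs of its edges are revealed. We give polynomial-time constant-factor approximation algorithms for two classes of uncertainty sets.

The first class consists of the sets defined by bounds and one separable convex budget, such as budgeted sets and axis-parallel ellipsoids. Given bounds $B$ and $\theta$ on the installation cost and the worst-case transportation cost of some solution, we find a solution for which these costs are at most $O(\log(2/\varepsilon))B$ and $(1+\varepsilon)\theta$. The logarithm is necessary unless P = NP. The second class consists of the ellipsoids with nonnegative covariances. For ellipsoids with arbitrary covariances, truncated to nonnegative costs, no constant factor is achievable unless P = NP. Our constants are large, and the contribution is theoretical.

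**Keywords:** two-stage robust optimization, objective uncertainty, capacitated facility location, approximation algorithms, network flows

## 1 Introduction

In adjustable robust optimization (Ben-Tal et al 2004), some decisions are fixed before the data are known and the others respond to the data. When only the costs are uncertain, the problem takes the form

$$\min_{z\in\mathcal Z}\ \Big\{F(z)+\max_{\xi\in\Xi}\ \min_{y\in\mathcal Y(z)}\xi^Ty\Big\}.$$

For convex $\Xi$, the two inner operators can be exchanged. This underlies the exact algorithms of Kämmerling and Kurtz (2020) and Arslan and Detienne (2022). Detienne et al (2021) extended the approach to convex mixed-integer problems through Fenchel duality. They applied it to facility location with adjustable capacities and ellipsoidal transportation costs, on instances with up to 12 sites and 24 customers.

These methods remove the adversary but leave the first stage to enumeration. We ask whether the resulting problem is much harder than its nominal version. Facility location is a natural test, because the nominal metric problem has constant-factor approximations, both with hard capacities (Pál et al 2001; An et al 2017) and with general nondecreasing capacity costs (Mahdian and Pál 2003). Those results concern linear transportation costs. In the robust problem the cost is a norm of the flow, and it pays to open extra facilities just to spread the flow. Both nominal solutions and the hull relaxation can then be off by a polynomial factor (Example 1).

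Goerigk et al (2019) studied approximation under convex cost uncertainty for selection and path problems. El Housni et al (2020) studied facility location with uncertain demands. Closest to our technical setting is simultaneous source location, in which facilities are placed in a network with edge capacities. There, greedy covering loses a logarithmic factor in cost (Wolsey 1982), and tree approximations exceed the edge capacities by a polylogarithmic factor (Andreev et al 2009; see also John et al 2026). We know of no earlier constant-factor guarantee for the robust problem under budgeted or ellipsoidal cost uncertainty.

We prove the following results for undirected networks with hard facility capacities and no set-up costs on the edges.

1. For separable uncertainty sets, the worst-case transportation cost of any solution can be matched within $1+\varepsilon$, at $O(\log(2/\varepsilon))$ times its installation cost (Theorem 1).
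2. For ellipsoids with nonnegative covariances, both costs can be matched within a constant factor. This follows from a result for a larger class of nonseparable sets (Theorem 2).
3. Unless P = NP, the logarithm in the first result is necessary, and the sign condition in the second cannot be dropped (Theorem 3).

Our model differs from that of Detienne et al (2021), which has direct shipments and set-up costs. Either feature rules out a constant factor under standard complexity assumptions (Remark 1).

The algorithm buys capacity at doubling prices inside a shrinking set of underserved vertices. A standard analysis would lose a factor equal to the number of price levels. Our main observation is that, in an undirected network, little flow can enter an underserved set. As a result, each facility of an optimal solution needs to be charged at only a bounded number of levels.

Several ingredients come from earlier work:

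- Rising prices are standard in primal-dual algorithms (Jain and Vazirani 2001).
- Producing either a solution or a cut goes back to Carr et al (2000). The preliminary flow to facilities with large fractional values adapts an idea of An et al (2017).
- Enumerating the multiplier of an uncertainty budget follows Bertsimas and Sim (2003). The final greedy step follows Guha and Khuller (1999).
- Greedy decisions based on the $p$-th power of a norm come from Awerbuch et al (1995) and Kesselheim et al (2024).

Section 2 states the problem and the positive results, and Section 3 proves them. Section 4 gives the lower bounds. Appendix A recalls two facts on flows.

**Notations** For a vector $r$ and an index set $X$, we write $r(X)=\sum_{i\in X}r_i$. Each edge $e=vw$ gives two arcs, $vw$ and $wv$. For a nonnegative arc vector $y$, the *load* of $e$ is $\bar y_e=y_{vw}+y_{wv}$, and $\partial y_v$ is the outflow minus the inflow at $v$. Numerical data are rational. All constants hidden in $O(\cdot)$ are absolute.

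## 2 Problem description

### 2.1 General setting

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges, with demands $d\in\mathbb R^V_+\setminus\{0\}$. In the first stage we install a capacity $z_v\in[0,q_v]$ at each vertex, at total cost $F(z)=\sum_vF_v(z_v)$. Unit edge costs $\xi$ are then chosen from a nonempty compact convex set $\Xi\subset\mathbb R^E_+$. Finally, the demands are shipped to the installed capacities. The problem is

$$\min_{0\le z\le q}\ F(z)+h(z),\qquad h(z)=\max_{\xi\in\Xi}\ \min_{y\in\mathcal Y(z)}\xi^T\bar y, \tag{RFL}$$

where $\mathcal Y(z)=\{y\ge0:\ d-\partial y\le z\}$. We assume $q(V)\ge d(V)$, so that it is feasible.

**Assumption 1 (Installation costs)**

1. *Each $F_v$ is nondecreasing, with $F_v(0)=0$ and $F_v(q_v)$ of polynomial encoding length.*
2. *Given $b>0$, one can compute in polynomial time a number $q_v(b)\in[0,q_v]$ such that $F_v(q_v(b))\le2b$, and $z\le q_v(b)$ whenever $F_v(z)\le b$.*
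3. *There is a given $f_0>0$ such that $F_v(z)\ge f_0$ whenever $z>0$.*

This covers a positive fixed charge plus nonnegative linear and quadratic terms. The third item is used only in Corollary 1.

Let $N(c)=\max_{\xi\in\Xi}\xi^Tc$ for $c\ge0$. This function is nondecreasing. Every flow in $\mathcal Y(z)$ dominates one made of simple paths of total value $d(V)$. As in Detienne et al (2021), the minimax theorem therefore gives

$$h(z)=\min\{N(\bar y):\ y\in\mathcal Y(z),\ \bar y_e\le d(V)\ \ \forall e\}. \tag{1}$$

In particular, sets with the same function $N$ define the same problem.

**Example 1 (Failure of the natural bounds)** Take a star with $n$ leaves and a unit demand at the center. Each leaf offers capacity 1 at a fixed cost $1/n$. Let $\Xi=\{\xi\ge0:\xi(E)\le1\}$. Opening $j$ leaves costs $j/n+1/j$, so the optimum is $2/\sqrt n$ when $n$ is a square. A solution that is optimal for one fixed scenario opens one leaf and has robust cost above 1. The hull relaxation at the root node admits the average of the $n$ one-leaf solutions, whose value is $2/n$.

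### 2.2 Uncertainty sets

**Definition 1** A set is *separable* if it has the form

$$\Xi=\Big\{\xi:\ 0\le\xi_e\le U_e\ \ \forall e,\quad \sum_e\psi_e(\xi_e)\le1\Big\},$$

where each $\psi_e:[0,U_e]\to\mathbb R_+$ is continuous and convex, vanishes at 0, and can be evaluated exactly in polynomial time.

The next definition allows a factor 2 in the notion of Kesselheim et al (2024).

**Definition 2** Let $p\ge1$ be an integer. A *$p$-gauge* is a nondecreasing, convex, positively homogeneous function $\Lambda$ on $\mathbb R^E_+$ such that $\Psi=\Lambda^p$ satisfies

$$\Psi(c+g)-\Psi(c)\le\Psi(c'+g)-\Psi(c')\qquad\text{for }0\le c\le c',\ g\ge0, \tag{2}$$

and such that $\Psi$ and its gradient can be evaluated in polynomial time. A set $\Xi$ is *$p$-supermodular* if it is given with a $p$-gauge satisfying $N\le\Lambda\le2N$.

Condition (2) holds for every polynomial with nonnegative coefficients.

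**Example 2 (Ellipsoids)** For $\hat\xi\ge0$, $\Omega>0$ and $\Sigma$ positive definite, let

$$\Xi=\{\xi\ge0:\ (\xi-\hat\xi)^T\Sigma^{-1}(\xi-\hat\xi)\le\Omega^2\}. \tag{3}$$

If $\Sigma=\mathrm{diag}(\sigma_e^2)$, this set has the same $N$ as the separable set with $\psi_e(t)=((t-\hat\xi_e)^+/(\Omega\sigma_e))^2$ and $U_e=\hat\xi_e+\Omega\sigma_e$.

More generally, suppose that $\Sigma$ has nonnegative entries. For $c\ge0$, $c\neq0$, the maximizer of $\xi^Tc$ over the whole ellipsoid is nonnegative, so $N(c)=\hat\xi^Tc+\Omega\sqrt{c^T\Sigma c}$. The set is then 2-supermodular, with $\Psi(c)=2(\hat\xi^Tc)^2+2\Omega^2c^T\Sigma c$.

**Example 3 (Polytopes)** The budgeted set with nominal costs $\hat\xi_e$, deviations $\sigma_e$ and budget $\Gamma$ corresponds to $\psi_e(t)=(t-\hat\xi_e)^+/(\Gamma\sigma_e)$ and $U_e=\hat\xi_e+\sigma_e$. The convex hull of $m\ge2$ nonnegative scenarios $\xi^j$ is $p$-supermodular for $p=\lceil\log_2m\rceil$, with $\Psi(c)=\sum_j(c^T\xi^j)^p$.

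### 2.3 Main results

A pair $(B,\theta)$ of positive numbers is *attainable* if some $0\le z^*\le q$ satisfies $F(z^*)\le B$ and $h(z^*)\le\theta$.

**Theorem 1** *Let Assumption 1 hold and let $\Xi$ be separable. Given $\varepsilon\in(0,1]$ and an attainable pair $(B,\theta)$, one can compute $0\le z\le q$ with*

$$F(z)\le O(\log(2/\varepsilon))\,B,\qquad h(z)\le(1+\varepsilon)\,\theta,$$

*in time polynomial in the input size and $1/\varepsilon$.*

**Theorem 2** *Let Assumption 1 hold and let $\Xi$ be $p$-supermodular. Given an attainable pair $(B,\theta)$, one can compute $0\le z\le q$ with*

$$F(z)\le O(1)\,B,\qquad h(z)\le O(p)\,\theta,$$

*in time polynomial in the input size and $p$.*

Both algorithms are deterministic. On a pair that is not attainable, they either report failure or return a vector meeting the stated bounds, within the same time. Trying $B=\theta=f_0,2f_0,4f_0,\dots$ until the first success gives the following.

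**Corollary 1** *Under Assumption 1, problem (RFL) has a polynomial-time constant-factor approximation for separable sets, and for ellipsoids (3) in which $\Sigma$ has nonnegative entries. It has an $O(\log m)$-approximation for the convex hull of $m\ge2$ nonnegative scenarios.*

## 3 A pricing algorithm

We first reduce both theorems to one statement on deterministic flows. We then give a procedure that starts from a fractional guess of a good solution, and either finds a solution or cuts off the guess.

### 3.1 Problem reformulation

A *module* $i\in I$ has a site $v_i$, a capacity $u_i\ge0$ and a cost $f_i\in(0,1]$. For $S\subseteq I$, let $u_S\in\mathbb R^V_+$ be the vector of capacities that $S$ provides at the vertices.

**Lemma 1 (Modules)** *Given $B$, one can construct modules in polynomial time such that:*

1. *every $S\subseteq I$ satisfies $u_S\le q$ and $F(u_S)\le12Bf(S)$;*
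2. *if $F(z^*)\le B$, then some $O\subseteq I$ satisfies $f(O)\le1$ and $u_O\ge z^*$.*

*Proof* For $0\le j\le\lceil\log_2|V|\rceil$, let $b_j=2^jB/|V|$ and $z_{v,j}=\max_{j'\le j}q_v(b_{j'})$. Set $z_{v,-1}=0$. Module $(v,j)$ has site $v$, capacity $z_{v,j}-z_{v,j-1}$ and cost $b_j/(6B)$.

If $j$ is the largest index chosen at $v$, the capacity there is at most $z_{v,j}$, and $F_v(z_{v,j})\le2b_j$. This proves the first item.

For the second, choose at each $v$ all the modules up to the first $j$ with $F_v(z_v^*)\le b_j$. Their values $b_0,\dots,b_j$ sum to at most $2b_j\le2B/|V|+4F_v(z^*_v)$. The sum over $v$ is at most $6B$. □

**Proposition 1 (Deterministic problem)** *Consider a graph with demands, modules, edge capacities $\kappa$ and a $p$-gauge $\Lambda$. Suppose that there are $O\subseteq I$ and $y^*\in\mathcal Y(u_O)$ with $f(O)\le1$, $\bar y^*\le\kappa$ and $\Lambda(\bar y^*)\le1$. In each of the following cases, one can compute $S\subseteq I$ and $y\in\mathcal Y(u_S)$ with the stated bounds, in time polynomial in the input size and $p$.*

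*Case 1. If $p=1$, $\Lambda(c)=\ell^Tc$ with $\ell\ge0$, $\kappa$ is finite and $\varepsilon\in(0,1]$ is given, then*

$$f(S)=O(\log(2/\varepsilon)),\qquad\bar y\le(1+\varepsilon)\kappa,\qquad\ell^T\bar y\le\ell^T\bar y^*+\varepsilon.$$

*Case 2. If $\kappa_e=+\infty$ for all $e$, then $f(S)=O(1)$ and $\Lambda(\bar y)=O(p)$.*

With $\ell=0$, Case 1 applies to simultaneous source location with hard source capacities. It loses $O(\log(2/\varepsilon))$ in cost and $1+\varepsilon$ in edge capacity.

*Proof of Theorem 2* Apply Lemma 1, and then Case 2 with the gauge $\Lambda/(2\theta)$. Its hypothesis follows from (1) and $\Lambda\le2N$. Return $z=u_S$. Since $N\le\Lambda$, we have $h(z)=O(p)\theta$. □

*Proof of Theorem 1* Scale the edge costs so that $\theta=1$.

We first make $\Xi$ polyhedral. For each $e$, take the grid formed by 0 and the points $U_e(1+\varepsilon)^{-j}$, $j\ge0$, down to the first one that is at most $\varepsilon/(|E|d(V))$. The linear interpolant of $\psi_e$ on this grid has the form

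$$\tilde\psi_e(t)=\sum_j\kappa_{ej}(t-\ell_{ej})^+,\qquad\kappa_{ej},\ell_{ej}\ge0.$$

These interpolants define $\tilde\Xi\subseteq\Xi$, and hence functions $\tilde N$ and $\tilde h$. Rounding a point of $\Xi$ down to the grid gives a point of $\tilde\Xi$. By (1),

$$\tilde h\le h\le(1+\varepsilon)\tilde h+\varepsilon.$$

Linear programming duality shows that $\tilde N(c)$ is the minimum of

$$\lambda+\sum_e\Big(U_ec_{e\infty}+\sum_j\ell_{ej}c_{ej}\Big)$$

over nonnegative variables with $c_{e\infty}+\sum_jc_{ej}\ge c_e$ and $c_{ej}\le\lambda\kappa_{ej}$.

Accordingly, replace $e$ by parallel edges of length $\ell_{ej}$ and capacity $\lambda\kappa_{ej}$, together with one edge of length $U_e$ and capacity $d(V)$. This last capacity is never a restriction. Let $C_\lambda(z)$ be the minimum cost of shipping $d$ to $z$ in this network. Then

$$\tilde h(z)=\min_{\lambda\ge0}\{\lambda+C_\lambda(z)\}.$$

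Let $\lambda^*\le1$ attain this minimum for $z^*$. Some $\lambda\in\{\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$ lies in $[\lambda^*,\lambda^*+\varepsilon]$. For this value, $C_\lambda(z^*)\le1-\lambda^*$. Lemma 1 and Case 1 then give $z=u_S$ with $F(z)=O(\log(2/\varepsilon))B$ and

$$\tilde h(z)\le(1+\varepsilon)\lambda+C_{(1+\varepsilon)\lambda}(z)\le(1+\varepsilon)\lambda+1-\lambda^*+\varepsilon\le1+4\varepsilon.$$

We try every $\lambda$ in the list and keep an output with $(1+\varepsilon)\lambda+C_{(1+\varepsilon)\lambda}(z)\le1+4\varepsilon$. It satisfies $h(z)\le1+10\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/10$ completes the proof. □

The rest of this section proves Proposition 1. We fix the unknown pair $(O,y^*)$. Let $x^*$ be the incidence vector of $O$ and let $c^*=\bar y^*$. We may assume $c_e^*\le d(V)$. Set $\Psi=\Lambda^p$. Take $\alpha=\varepsilon/3$ in Case 1 and $\alpha=8$ in Case 2, and define

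$$\beta=1+\frac1\alpha,\quad K=128\beta,\quad k=\lceil\log_2(32\beta)\rceil,\quad\nu=1+2K,\quad\eta=\frac1{1024k},\quad\mu=\Big(\frac{3p\nu}{\eta}\Big)^p.$$

### 3.2 Residual problem

A *guess* is a pair $(x,c)\in\mathbb R_+^I\times\mathbb R_+^E$ with $f^Tx\le2$ and $\Lambda(c)\le2$. Given a guess, set

$$L=\{i:\ x_i\ge1/192\},\qquad\hat c_e=\min\{\kappa_e,Kc_e\}.$$

Then $f(L)\le384$ and $\Lambda(\hat c)\le2K$. An edge is *full* if $\hat c_e=\kappa_e$, and *loose* otherwise.

Ship as much demand as possible to $u_L$ under the edge capacities $\hat c$. Let $y^0$ be such a flow, using at most one direction of each edge. Let $V_0$ be the set of vertices reachable from unshipped demand in the residual network. By maximality, the modules of $L$ in $V_0$ are saturated, and each edge leaving $V_0$ carries $\hat c_e$ outwards. If $V_0=\emptyset$, we already have the solution $(L,y^0)$. Assume from now on that $V_0\ne\emptyset$, and let $G_0=G[V_0]$.

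For $v\in V_0$, the *residual demand* $r_v$ is the unshipped demand at $v$, plus the sum of $\hat c_e$ over the loose edges from $v$ to $V\setminus V_0$. Note that $r(V_0)\le d(V)$. On each arc $vw$ of $G_0$, with underlying edge $e$, set

$$a^0_{vw}=\hat c_e-y^0_{vw}+y^0_{wv},\qquad a^{\max}_{vw}=\kappa_e-y^0_{vw}+y^0_{wv}.$$

For $A\subseteq V_0$, we use three boundaries:

- $\mathrm{out}(A)$ is the set of arcs of $G_0$ leaving $A$;
- $\mathrm{cut}(A)$ is the set of edges of $G_0$ with exactly one end in $A$;
- $Z(A)$ is the set of loose edges of the whole graph $G$ with exactly one end in $A$.

**Lemma 2 (Comparison flow)** *There is a flow $g$ in $G_0$, made of simple and possibly trivial paths $P$ with values $g_P$, with the following properties.*

1. *The paths starting at $v$ have total value $r_v$.*
2. *Each path is either assigned to a module $o\in O\setminus L$ at its last vertex, or is* lost. *The value $b_o$ assigned to $o$ is at most $u_o$. The lost paths ending in a set $A$ have value at most $c^*(Z(A)\setminus\mathrm{cut}(A))$.*
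3. *We have $g\le a^{\max}$. Moreover $g\le a^0$ on the arcs of full edges, and $g\le a^0+c^*_e$ on the arcs of a loose edge $e$.*
4. *We have $\bar g\le c^*+\hat c$, and hence $\Lambda(\bar g)\le\nu$.*

*Proof* Let $d'$ be the unshipped demand. On $V_0$ we have $d-\partial y^0=u_L+d'$ and $d-\partial y^*\le u_L+u_{O\setminus L}$. Therefore

$$d'-\partial(y^*-y^0)\le u_{O\setminus L}\quad\text{on }V_0.$$

On an edge leaving $V_0$, the net outflow of $y^*-y^0$ is at most $c^*_e-\hat c_e$. This is nonpositive if the edge is full.

Let $g'$ be the net flow of $y^*-y^0$ on $G_0$, written as a nonnegative flow in one direction of each edge. Let $c^*[v]$ be the sum of $c^*_e$ over the loose edges from $v$ to $V\setminus V_0$. We obtain

$$r_v-\partial g'_v\le(u_{O\setminus L})_v+c^*[v].$$

By Fact A1, $r$ can be shipped to the right-hand side by a flow $g\le g'$. Decomposing $g$ into paths, discarding cycles and splitting paths as needed gives items 1 and 2. Items 3 and 4 hold for $g'$ by its definition, and hence for $g$. □

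We write $b(A)$ for the sum of the $b_o$ with $v_o\in A$. The flow $g$ is used only in the analysis.

### 3.3 Main procedure

#### 3.3.1 Rounds and phases

The procedure maintains a set $S\subseteq I\setminus L$ and arc capacities $a$ on $G_0$, with $a^0\le a\le a^{\max}$. Initially $S=\emptyset$ and $a=a^0$. The vector $s=\bar a-\bar a^0$, extended by zero outside $G_0$, records the edge capacity bought so far.

For $X\subseteq V_0$, let

$$W(X)=r(X)-u_S(X)-(1+\alpha)\,a(\mathrm{out}(X))-\alpha\,\hat c(\mathrm{cut}(X)).$$

This function is supermodular. It therefore has a least maximizer $A$, which a minimum cut computation finds. We call $A$ the *underserved set*. We also define

$$D(A;z,a)=\max_{X\subseteq A}\{r(X)-z(X)-a(\mathrm{out}(X))\},\qquad R=D(A;0,a).$$

**Lemma 3 (Underserved sets)** *In every state,*

$$u_S(A)\le R,\qquad a(\mathrm{out}(A))\le R/\alpha,\qquad r(A)\le\beta R, \tag{4}$$

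$$c(Z(A))\le R/128,\qquad r(A)+b(A)\le2\beta R+c^*(Z(A)). \tag{5}$$

*Proof* Since $W(A)\ge W(\emptyset)=0$,

$$R\ge r(A)-a(\mathrm{out}(A))\ge u_S(A)+\alpha\big(a(\mathrm{out}(A))+\hat c(\mathrm{cut}(A))\big).$$

This gives the first two inequalities in (4). It also gives $r(A)+\hat c(\mathrm{cut}(A))\le\beta R$, and hence the third.

By the definition of $r$,

$$Kc(Z(A))=\hat c(Z(A))\le r(A)+\hat c(\mathrm{cut}(A))\le\beta R.$$

Finally, a path ending in $A$ either starts in $A$ or crosses $\mathrm{cut}(A)$. Since $c^*\le\hat c$ on full edges,

$$b(A)\le r(A)+\bar g(\mathrm{cut}(A))\le r(A)+2\hat c(\mathrm{cut}(A))+c^*(Z(A)).$$

Adding $r(A)$ proves (5). □

The last step uses that the network is undirected: the capacity leaving $A$ also bounds the flow entering it.

A *round* at price $\tau$ computes $A$ and $R$ and calls a pricing routine, described in Section 3.4. The routine returns:

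- a set $T\subseteq I\setminus(L\cup S)$;
- capacities $a'$ with $a\le a'\le a^{\max}$, which differ from $a$ only on arcs with both ends in $A$;
- weights $w\in\mathbb R^I_+$ that vanish on $L$.

The round *succeeds* if $D(A;u_T,a')<R/4$, and *fails* otherwise. In either case, the state becomes $(S\cup T,a')$.

*Phase* $t=0,1,\dots$ performs rounds at price $\tau_t=2^t/d(V)$ until one fails. Let $A_t$, $R_t$ and $w^t$ be the data of that failed round. After each phase, compute $\Delta=\sum_t\tau_tR_t$ over the completed phases, and act as follows.

- If $\Delta>129k\mu$, stop and *reject* the guess.
- Otherwise, if $A_t=\emptyset$, stop and *accept*.
- Otherwise, start the next phase.

Let $r_{\min}$ be the smallest positive entry of $r$. If $A_t\ne\emptyset$, then $W(A_t)>0$ in that round, so $r(A_t)>0$ and $R_t\ge r_{\min}/\beta$ by (4). The number of phases is therefore at most

$$M=2+\lceil\log_2(129k\mu\beta\,d(V)/r_{\min})\rceil.$$

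**Lemma 4 (Pricing)** *In both cases there is a polynomial-time pricing routine with the following properties.*

1. *A round increases $\mu f(S)+\Psi(s)$ by at most $2\tau R$, and $w(I)\le3\tau R$.*
2. *The entries of $r$ and $a$ are always multiples of one number $\omega>0$ of polynomial encoding length.*
3. *Let $s^{\rm end}$ be the final value of $s$. There are numbers $\gamma_o,\gamma_P\ge0$, indexed by the modules and paths of Lemma 2, whose total $\gamma$ is at most $2\mu+\eta\Psi(s^{\rm end})$, and such that every failed round satisfies*

$$\frac{\tau R}8\le\tau c^*(Z(A))+w(O)+\sum_{o:\,v_o\in A}\min\{\gamma_o,\tau b_o\}+\sum_{P\text{ starts in }A}\min\{\gamma_P,\tau g_P\}+\frac1M. \tag{6}$$

We prove this lemma in Section 3.4 and first draw its consequences.

#### 3.3.2 Cost of the purchases

**Lemma 5** *The set $A$ and the number $R$ are nonincreasing from round to round. The procedure runs in polynomial time, and at its end*

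$$\mu f(S)+\Psi(s)\le8+16\Delta. \tag{7}$$

*Proof* Let $W'$ be the function $W$ after a round. For every $X$, supermodularity and the optimality of $A$ give

$$W(X\cap A)\ge W(X)+W(A)-W(X\cup A)\ge W(X).$$

The added arc capacity lies inside $A$, so it contributes equally to $X$ and to $X\cap A$. Also $u_T(X\cap A)\le u_T(X)$. Hence $W'(X\cap A)\ge W'(X)$, and the least maximizer of $W'$ is contained in $A$. Since $a$ only grows, $R$ cannot increase.

Now consider three consecutive rounds of one phase, marked by superscripts 1, 2, 3. The first two succeed. In the third, $S$ contains the disjoint sets $T^1$ and $T^2$, and $a$ dominates the capacities returned by both earlier rounds. From $W(A^3)\ge0$, $A^3\subseteq A^1$ and the success of round 1,

$$u_{T^2}(A^3)\le r(A^3)-u_{T^1}(A^3)-a(\mathrm{out}(A^3))<R^1/4.$$

For every $X\subseteq A^3$, the success of round 2 then gives

$$r(X)-a(\mathrm{out}(X))<R^2/4+u_{T^2}(X)\le R^1/2.$$

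Thus $R$ halves every two rounds of a phase. It is a multiple of $\omega$, and a round with $R=0$ fails. Each phase therefore has polynomially many rounds.

The values of $R$ in a phase sum to at most four times the first one. That first value is at most $d(V)$ in phase 0, and at most $R_t$ in phase $t+1$. By Lemma 4, these phases cost at most $8$ and $8\tau_{t+1}R_t=16\tau_tR_t$, respectively. Summing gives (7). □

#### 3.3.3 A solution or a cut

Define the following linear form, whose coefficients are nonnegative:

$$\mathcal L(x',c')=\sum_t\Big((w^t)^Tx'+2\tau_t\,c'(Z(A_t))\Big).$$

**Lemma 6 (Rejection)** *If the procedure rejects, then $\mathcal L(x^*,c^*)>\mathcal L(x,c)$.*

*Proof* The weights vanish on $L$, and $x_i<1/192$ outside $L$. Lemma 4 and (5) give

$$\mathcal L(x,c)\le\frac{3\Delta}{192}+\frac{2\Delta}{128}=\frac\Delta{32}.$$

Fix a vertex $v$. The phases with $v\in A_t$ form an initial segment. For any $\gamma',b'\ge0$, we claim that

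$$\sum_{t:\,v\in A_t}\min\{\gamma',\tau_tb'\}\le k\gamma'+2^{-k}b'\sum_{t:\,v\in A_t}\tau_t. \tag{8}$$

Indeed, each of the last $k$ terms is at most $\gamma'$. Each earlier term is at most $\tau_tb'=2^{-k}\tau_{t+k}b'$.

Sum (6) over the phases and apply (8) to each module and each path. This yields

$$\frac\Delta8\le\sum_t\big(\tau_tc^*(Z(A_t))+w^t(O)\big)+k\gamma+2^{-k}\sum_t\tau_t\big(b(A_t)+r(A_t)\big)+1.$$

By (5) and $2^k\ge32\beta$, the right-hand side is at most

$$\mathcal L(x^*,c^*)+k\gamma+\frac\Delta{16}+1.$$

Suppose that $\mathcal L(x^*,c^*)\le\mathcal L(x,c)$. Then $\Delta\le32(k\gamma+1)$. Using the bound on $\gamma$, inequality (7) and $32k\eta=1/32$, we get

$$\Delta\le64k\mu+\frac{8+16\Delta}{32}+32.$$

Hence $\Delta\le128k\mu+65\le129k\mu$, and the procedure did not reject. □

**Lemma 7 (Acceptance)** *If the procedure accepts, then $f(L\cup S)=O(k)$, and one can compute $y\in\mathcal Y(u_{L\cup S})$ with $\bar y\le(1+3\alpha)\kappa$ and $\Lambda(\bar y)=O(pk^2\beta)$.*

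*Proof* By (7), $\mu f(S)+\Psi(s)\le2065k\mu$. Thus $f(S)\le2065k$ and $\Lambda(s)\le2065k\cdot3p\nu/\eta=O(pk^2\beta)$.

The underserved set is empty, so $W\le0$ everywhere. By Fact A1, some flow $y^1$ in $G_0$ ships $r$ to $u_S$ within the arc capacities $(1+\alpha)a+\alpha\hat c$. Since $r$ dominates the unshipped demand, $y^0+y^1\in\mathcal Y(u_{L\cup S})$. Cancel opposite flows to obtain $y$.

On $G_0$ we have $\bar a=2\hat c+s$. Therefore $\bar y\le(3+4\alpha)\hat c+(1+\alpha)s$, which gives the bound on $\Lambda(\bar y)$.

In Case 1, the net flow on an arc $vw$ of $G_0$ is at most

$$y^0_{vw}-y^0_{wv}+(1+\alpha)a^{\max}_{vw}+\alpha\kappa_e=\kappa_e+\alpha a^{\max}_{vw}+\alpha\kappa_e\le(1+3\alpha)\kappa_e.$$

Outside $G_0$, only $y^0$ is used. □

### 3.4 Pricing problems

We now prove Lemma 4.

#### 3.4.1 Case 1: linear costs and edge capacities

For $z\in\mathbb R^A_+$, let $J(z)$ be the minimum cost of sending the demands $r_v$, $v\in A$, to a sink in the following network.

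- Each arc inside $A$ has a free copy of capacity $a$, and a paid copy of capacity $a^{\max}-a$ and unit cost $\ell_e$.
- Each arc of $\mathrm{out}(A)$ leads to the sink, is free, and has capacity $a$.
- Each $v\in A$ has a free arc to the sink of capacity $z_v$. It also has a *penalty arc* to the sink, of capacity $r(A)$ and unit cost $\tau$.

Start with $T=\emptyset$. While some module $i\notin L\cup S\cup T$ located in $A$ satisfies

$$J(u_T)-J(u_{T\cup\{i\}})>\mu f_i,$$

add it to $T$. Then take an optimal flow for $J(u_T)$, and obtain $a'$ by adding to $a$ the flow on the paid copies. Set $w_i=\tau u_i$ for the modules $i\in S$ located in $A$, and $w_i=0$ for all others.

*Items 1 and 2.* By Fact A1, $J(0)\le\tau R$. The cost of the round is at most $\mu f(T)+J(u_T)\le J(0)$. By (4), $w(I)\le\tau R$. Choose $1/\omega$ as a common denominator of $r$, $u$, $a^0$ and $a^{\max}$. Optimal flows can then always be taken in multiples of $\omega$.

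*Item 3.* Set $\gamma_o=\mu f_o$ and $\gamma_P=g_P\ell(P)$, where $\ell(P)$ is the length of $P$. Their total is at most $\mu+\nu\le2\mu$.

In a failed round, at least $D(A;u_T,a')\ge R/4$ units use the penalty arcs. Hence $J(u_T)\ge\tau R/4$.

Starting from $u_T$, consider adding capacity $b_o$ at $v_o\in A$, for a single $o\notin T$. This lowers $J$ by at most $\tau b_o$. If $o\in S$, that is at most $w_o$. If $o\notin S$, the decrease is also at most $\gamma_o$, by the stopping rule. Let $z^b$ place the capacities $b_o$ at their sites in $A$. By Fact A2 and the monotonicity of $J$,

$$J(u_T)\le J(z^b)+w(O)+\sum_{o:\,v_o\in A}\min\{\gamma_o,\tau b_o\}.$$

To bound $J(z^b)$, consider the paths $P$ starting in $A$. If $\ell(P)>\tau$, send $g_P$ through the penalty arc at the start of $P$. Otherwise, follow $P$ until it ends or first leaves $A$. The capacities inside $A$ are respected, because $g\le a^{\max}$.

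Send two further amounts through penalty arcs: any excess over $a$ on an arc of $\mathrm{out}(A)$, and any flow that reaches the end of a lost path in $A$. By Lemma 2, they total at most $c^*(Z(A))$. Therefore

$$J(z^b)\le\tau c^*(Z(A))+\sum_{P\text{ starts in }A}\min\{\gamma_P,\tau g_P\},$$

and (6) follows. □

#### 3.4.2 Case 2: nonseparable costs

Fact A2 does not apply to a nonseparable cost, so each module is now bought together with its own flow.

Let $\rho$ be the demand in $A$ not yet treated in this round. Initially it is the restriction of $r$ to $A$. Examine once each module $i\notin L\cup S$ located in $A$. Consider the flows $y'$ in $G[A]$, with at most $r(A)$ on each arc, that ship amounts $0\le\rho'\le\rho$ to $v_i$ with $\rho'(A)\le u_i$. Among them, maximize the profit

$$\tau\rho'(A)-\mu f_i-\big(\Psi(s+\bar y')-\Psi(s)\big) \tag{9}$$

to within an additive error $1/(M|I|)$.

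If the profit found is positive, let $w_i$ be this profit, add $i$ to $T$, add $y'$ to the arc capacities, update $s$, and subtract $\rho'$ from $\rho$. As before, set $w_i=\tau u_i$ for the modules $i\in S$ located in $A$. All other weights are zero.

*Item 1.* The cost of the round and the sum of the profits are each at most $\tau r(A)$. By (4), this is at most $\frac98\tau R$. The weights on $S$ total at most $\tau R$.

*Item 2 and running time.* Problem (9) is a concave maximization over a flow polytope. It can be solved in time polynomial in its size and in the number of digits of accuracy (Grötschel et al 1988).

Suppose that the bounds defining the polytope are multiples of $\omega$. By flow integrality, a solution can be rounded to a feasible one in multiples of $\omega$, changing each coordinate by less than $\omega$. Each module is bought at most once, so $s_e\le2|I|d(V)$ throughout. Moreover $\tau\le2^M/d(V)$. All the objectives (9) thus have a common Lipschitz constant of polynomial encoding length, known in advance. One sufficiently small $\omega$, of polynomial encoding length and dividing the entries of $r$, $u$ and $a^0$, therefore serves for the whole run.

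*Item 3.* Let $g^o$ be the flow on the paths assigned to $o$. Set $\gamma_P=0$ and

$$\gamma_o=\mu f_o+\Psi(s^{\rm end}+\bar g^o)-\Psi(s^{\rm end}).$$

Write $\lambda=\Lambda(s^{\rm end})$. Adding the vectors $\bar g^o$ one at a time and using (2), we get

$$\gamma\le\mu+\Psi(s^{\rm end}+\bar g)-\Psi(s^{\rm end})\le\mu+(\lambda+\nu)^p-\lambda^p.$$

If $\lambda\ge2p\nu/\eta$, the last difference is at most $(e^{\eta/2}-1)\lambda^p\le\eta\lambda^p$. Otherwise it is at most $(3p\nu/\eta)^p=\mu$. In both cases $\gamma\le2\mu+\eta\Psi(s^{\rm end})$.

Consider a failed round, and let $\rho$ be the untreated demand at its end. The rest of the demand in $A$ has been shipped to $u_T$ within $a'$. Hence $\rho(A)\ge D(A;u_T,a')\ge R/4$.

Scale each path of $g$ starting at $v\in A$ by $\rho_v/r_v$. The scaled paths have total value $\rho(A)$. By Lemma 2 and (4), those that leave $A$ or are lost have total value at most

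$$a(\mathrm{out}(A))+c^*(Z(A))\le R/8+c^*(Z(A)).$$

The others stay in $A$ and are assigned to modules $o$. Let $b'_o\le b_o$ be the value they assign to $o$. Then

$$R/8\le c^*(Z(A))+\sum_{o:\,v_o\in A}b'_o. \tag{10}$$

If $o\in S$, then $\tau b'_o\le w_o$. Otherwise, the scaled paths of $o$ formed a feasible solution of (9) when $o$ was examined, because $\rho$ only decreases. Their load is at most $\bar g^o$. By (2) and monotonicity, their profit was at least $\tau b'_o-\gamma_o$. Thus $\tau b'_o\le w_o+\gamma_o+1/(M|I|)$.

Since also $b'_o\le b_o$, in both situations

$$\tau b'_o\le w_o+\min\{\gamma_o,\tau b_o\}+\frac1{M|I|}.$$

Substituting in (10) proves (6). □

### 3.5 Proof of Proposition 1

Let $\zeta=1/(2+f(I)+\Psi(\mathbf 1))$, where $\mathbf 1$ is the all-ones vector. Consider the box

$$Q=(x^*,c^*)+[0,\zeta]^{|I|+|E|}.$$

Every point of $Q$ is a guess. The box lies in a known ball whose radius has polynomial encoding length.

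Run the central-cut ellipsoid method from this ball (Grötschel et al 1988). If the current center is not a guess, use a violated linear constraint or the gradient of $\Psi$ as a cut. Otherwise, run the procedure of Sections 3.2 and 3.3. If it rejects, keep the halfspace

$$\mathcal L(x',c')\ge\mathcal L(x,c).$$

By Lemma 6, $\mathcal L$ is nonzero. Since its coefficients are nonnegative, this halfspace contains $Q$.

After polynomially many cuts, the ellipsoid would have smaller volume than $Q$. Before then, some guess is therefore accepted or has $V_0=\emptyset$. In both events we obtain a solution with the bounds of Lemma 7. (If the hypothesis of the proposition is false, we report failure on reaching the iteration limit or a zero cut. Lemmas 5 and 7 do not use that hypothesis.)

In Case 2, $k$ and $\beta$ are absolute constants, and the proof is complete.

In Case 1, we have modules of cost $O(\log(2/\varepsilon))$ and a flow within $(1+\varepsilon)\kappa$. The cost of this flow is at most a known number $C_0\ge1$ of order $k^2/\varepsilon$. It remains to reduce this cost.

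Let $C(S)$ be the minimum cost of shipping $d$ to $u_S$ within $(1+\varepsilon)\kappa$. Starting from the modules found, repeatedly add the module $i$ that gives the largest decrease of $C$ per unit of $f_i$. We have $C(S\cup O)\le\ell^Tc^*$ and $f(O)\le1$. By Fact A2, the best ratio is therefore at least $C(S)-\ell^Tc^*$. While this gap is positive, adding $i$ multiplies it by at most $1-f_i\le e^{-f_i}$.

Stop when the added cost reaches $\lceil\log_2(C_0/\varepsilon)\rceil$, or when no module is left. The gap is then at most $\varepsilon$. Since every $f_i\le1$, the added cost is $O(\log(2/\varepsilon))$. □

## 4 Limits of approximation

**Theorem 3** *Unless P = NP, the following hold.*

1. *There is a constant $C$ such that, for every sufficiently small fixed $\varepsilon$, the factor $O(\log(2/\varepsilon))$ in Theorem 1 cannot be replaced by $\ln(1/\varepsilon)-C\ln\ln(1/\varepsilon)$. This holds even for $\Xi=[0,1]^E$.*
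2. *Problem (RFL) has no polynomial-time constant-factor approximation on stars when $\Xi$ is the convex hull of a list of scenarios. The same holds when $\Xi$ has the form (3) with an arbitrary positive definite $\Sigma$.*

*Proof of item 1* Set cover with sets of size at most $D$ is NP-hard to approximate within $\ln D-O(\ln\ln D)$ (Trevisan 2001). Take $D=\lfloor1/\varepsilon\rfloor$ and an instance with $n$ elements. We may assume that its incidence graph is connected, and we use it as $G$. Each element has demand 1 and no capacity. Each set offers capacity $n$ at a fixed cost 1.

Guess the size $B$ of an optimal cover, and let $\theta=n$. This pair is attainable. Every element pays at least 1, and an uncovered element pays at least 3. A solution with $h\le(1+\varepsilon)n$ thus leaves at most $\varepsilon n/2$ elements uncovered. This is at most $B/2$, because $n\le DB$. An installation cost of $\varrho B$ therefore yields a cover of size $(\varrho+1/2)B$. □

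*Proof of item 2* We use cliques as scenarios, in the spirit of Chekuri and Khanna (2004). Suppose that a $\varrho$-approximation exists, and let $j=\lfloor8\varrho^2\rfloor+1$.

Given a graph $H$ on $n$ vertices, guess its independence number $\sigma$. Build a star with demand $\sigma$ at the center and one leaf per vertex of $H$. Each leaf offers capacity 1 at a fixed cost $1/\sigma$. The scenarios $\xi^1,\dots,\xi^m$ are the incidence vectors of the cliques of $H$ with at most $j$ vertices. A maximum independent set gives a solution of value 2.

The algorithm therefore opens at most $2\varrho\sigma$ leaves. Solving the linear program (1), we obtain amounts $c_i\in[0,1]$ shipped to these leaves, with sum $\sigma$ and $N(c)\le2\varrho$.

The leaves with $c_i<1/(4\varrho)$ receive at most $\sigma/2$ in total, so at least $\sigma/2$ leaves have $c_i\ge1/(4\varrho)$. These contain no clique of size $j$, since $j/(4\varrho)>2\varrho$.

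In a graph on $n'$ vertices with no clique of size $j$, an independent set of size at least $\frac12(n')^{1/(j-1)}$ can be found in polynomial time. If some degree is at least $(n')^{(j-2)/(j-1)}$, recurse in that neighborhood, and otherwise choose greedily. We thus approximate the independence number within $O(n^{1-1/(j-1)})$. Approximation within $n^{1-\delta}$ is NP-hard for every fixed $\delta>0$ (Zuckerman 2007), which proves the first statement.

For ellipsoids, add $m$ leaves with no demand and no capacity. Denote the costs of their edges by $\chi_1,\dots,\chi_m$, and take

$$\Xi'=\Big\{(\xi,\chi)\ge0:\ \Big(\sum_l\chi_l\Big)^2+\|\chi\|_2^2+n^2\Big\|\xi-\sum_l\chi_l\xi^l\Big\|_2^2\le2\Big\}.$$

This set has the form (3). It contains $(\sum_l\chi_l\xi^l,\chi)$ for every $\chi$ in the unit simplex. The new edges are useless for routing. For loads $c$ on the old edges, its support function $N'$ satisfies

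$$N(c)\le N'(c)\le\sqrt2\,N(c)+\frac{\sqrt2}n\|c\|_2\le3N(c).$$

The last inequality holds because singletons are cliques, so that $\|c\|_\infty\le N(c)$. A constant factor for $\Xi'$ would thus give one for $\Xi$. □

**Remark 1 (Direct shipments and set-up costs)** Suppose that goods may only move directly between a customer and a facility. Then a diagonal ellipsoid centered at 0 already encodes set cover: give tiny variances to the element–set incidences and huge variances to all other pairs. No constant factor is possible unless P = NP.

If edges carry set-up costs, the nominal problem on a network with one facility contains the cost-distance problem. That problem is hard to approximate within a factor of order $\log\log|V|$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$ (Chuzhoy et al 2008).

## 5 Conclusion

On undirected networks, capacitated facility location remains approximable within a constant factor when the routing adapts to costs from a separable set or from an ellipsoid with nonnegative covariances. For separable sets, we determined the order of the extra installation cost that a polynomial-time algorithm needs to bring the transportation cost within $1+\varepsilon$, assuming P ≠ NP. Under the same assumption, ellipsoids with covariances of arbitrary sign, truncated to nonnegative costs, admit no constant factor.

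We have not optimized the constants or implemented the algorithm. It remains open whether a factor $1+\varepsilon$ on the transportation cost is achievable for nonnegatively correlated ellipsoids, with an installation factor depending only on $\varepsilon$.

## Appendix A Recalls on network flows

The first fact is a form of the max-flow min-cut theorem.

**Fact A1** *Consider a directed graph with arc capacities $a$, and a vertex set $A$ with supplies $r\ge0$ and absorbing capacities $z\ge0$. Let the vertices outside $A$ absorb any amount. The least amount of supply that cannot be shipped is*

$$\max_{X\subseteq A}\{r(X)-z(X)-a(\mathrm{out}(X))\}.$$

The second fact says that arcs entering the same sink are substitutes (Gale and Politof 1981).

**Fact A2** *Consider a minimum cost flow problem with finite capacities, supplies $r$ and one sink. Let $J(z)$ be its value when each vertex $v$ has a free arc of capacity $z_v$ to the sink. If $J(z)$ is finite, then $z'\mapsto J(z)-J(z+z')$ is nondecreasing and subadditive on nonnegative vectors.*

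*Proof* Monotonicity is clear. By duality,

$$J(z)=\max_\pi\{r^T\pi-z^T\pi^+-H(\pi)\},$$

where the sink has potential 0. Here $H(\pi)$ is the sum, over all other arcs $vw$, of the capacity times $(\pi_v-\pi_w-\mathrm{cost}_{vw})^+$. Each term is a convex function of a difference, so

$$H(\pi'\vee\pi'')+H(\pi'\wedge\pi'')\le H(\pi')+H(\pi''),$$

where $\vee$ and $\wedge$ are the componentwise maximum and minimum.

Let $\pi'$ and $\pi''$ be optimal for $z+z'$ and $z+z''$. Use $\pi'\vee\pi''$ for $z$, and $\pi'\wedge\pi''$ for $z+z'+z''$. This gives

$$J(z)+J(z+z'+z'')\ge J(z+z')+J(z+z''),$$

which is the claim. □
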